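# The Number of Transitions in Fuzzy Petri Nets for Computing With Words

Claude

*Autonomous unpublished manuscript*

*Abstract*— Cao and Chen showed that their max–min fuzzy Petri nets for computing with words accept the same languages as fuzzy automata. Their translation of an automaton with $N$ states over $s$ words uses up to $sN^2$ transitions. We determine the cost of this equivalence in both directions, for $s\ge 2$, when a net is measured by its transitions and its places are not restricted. First, $(2+o(1))\,s\log_2 N$ transitions always suffice and are sometimes necessary. Ordinary safe Petri nets, in contrast, may need $\Omega(sN^{2/3})$ transitions for a crisp automaton. Second, a net with $m$ transitions has an equivalent fuzzy automaton with $2^{m^2/2+O(m\log m)}$ states, however many places and membership degrees it uses. An explicit family of nets over two words shows that the constant $1/2$ is optimal.

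## I. INTRODUCTION

In Zadeh's paradigm of computing with words [11], the objects of computation are linguistic terms, represented by fuzzy sets. Ying [10] and Cao, Ying, and Chen [5] formalized it by fuzzy automata for computing with words (FACWs). To accommodate concurrency, Cao and Chen [4] introduced fuzzy Petri nets for computing with words (FPNCWs). They proved that the two models accept the same fuzzy languages, and they argued informally that nets give compact descriptions.

Their work singles out a measure of compactness. To reason about new words, they turn each transition into one fuzzy IF-THEN rule, so the number of transitions is the number of rules. Their translations say little about this number. An automaton with $N$ states over $s$ words becomes a net with one transition per edge, hence up to $sN^2$ transitions [4, Prop. 1]. A net becomes an automaton on its reachable markings [4, Prop. 2], and the evident bound on these depends on the numbers of places and membership degrees.

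This paper finds the asymptotically best translations. For $s\ge2$, the worst-case number of transitions needed for an $N$-state automaton is
$$(2+o(1))\,s\log_2N,$$
and the worst-case number of states needed for an $m$-transition net is
$$2^{m^2/2+O(m\log m)}.$$
Places are not counted in either statement. Our nets have polynomially many places in $N$ for fixed $s$ in the first result, and $O(m^2)$ places in the lower bound of the second.

Each result depends on a particular feature of the firing rule of [4]. The first uses the fact that tokens meeting in a place are merged by taking a maximum. It fails for ordinary safe nets, where tokens never meet. The second uses the thresholds. With a bounded number of distinct thresholds, the exponent falls to $O(m\log m)$.

The closest earlier result that we know is due to Crespi Reghizzi and San Pietro [6]. They show that the language of an $N$-state automaton is a letter-to-letter image of a strictly locally testable language of width $O(\log N)$ over an alphabet twice as large. We borrow their idea of writing the code of a state along a block of input and checking consecutive blocks. A place, however, cannot read a block. It can only notice that some member of a set of transitions has fired. We therefore need codes that are recognizable as unordered sets, and we must enforce them with almost no extra transitions.

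Minimizing transitions is also studied as *label splitting*, for Petri nets by Schlachter and Wimmel [9] and for Boolean nets by Devillers and Tredup [7]. These works fix a transition system and address the computational complexity of the problem. We are not aware of earlier versions of the two bounds above.

Section II fixes the models and bounds the number of degrees that a net can produce. Section III goes from automata to nets, and Section IV from nets to automata. Section V discusses the scope of the results. The proofs are collected in the Appendix.

## II. TWO MODELS OF COMPUTING WITH WORDS

### A. Fuzzy Petri Nets and Fuzzy Automata

We write $\vee$ and $\wedge$ for maximum and minimum, with $\bigvee\emptyset=0$ and $\bigwedge\emptyset=1$. For fuzzy sets, $A\subseteq B$ means $A\le B$ pointwise, $A\cap B$ is the pointwise minimum, and $\mathrm{height}(A)$ is the largest value of $A$. The singleton at $q$ is $1/q$. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

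Let $\widetilde\Sigma$ be a set of $s$ *words*, that is, fuzzy subsets of a set of symbols. Their membership functions play no role below. Sequences of words are called *strings*. The next two definitions are those of [4].

*Definition 1:* An FPNCW, or *net*, is a tuple $\mathcal N=(P,T,I,O,\alpha,\beta,M_0,M_1,\widetilde\Sigma,l)$. It consists of:

1) finite sets $P$ of places and $T$ of transitions;
2) input and output sets $I(t),O(t)\subseteq P$ for each $t\in T$;
3) thresholds $\alpha(t)\in(0,1]$;
4) truth values $\beta(t,p)\in(0,1]$ for $p\in O(t)$, extended by $\beta(t,p)=0$ otherwise;
5) initial and final markings $M_0,M_1:P\to[0,1]$;
6) a labeling $l:T\to\widetilde\Sigma$.

At a marking $M$, the transition $t$ has *degree* $\mu_{M,t}=\bigwedge_{p\in I(t)}M(p)$. It is *enabled* if $\mu_{M,t}\ge\alpha(t)$, and firing it gives the marking
$$f(M,t)(p)=\begin{cases}\mu_{M,t}\wedge\beta(t,p),&p\in I(t),\\ M(p)\vee(\mu_{M,t}\wedge\beta(t,p)),&p\notin I(t).\end{cases}$$

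A *run* is a sequence $t_1\cdots t_n$ that can be fired from $M_0$. We denote its markings by $M^0=M_0,M^1,\dots,M^n$ and put $\mu_i=\mu_{M^{i-1},t_i}$. Its *value* is $\mathrm{height}(M^n\cap M_1)$. For a string $S$, the degree $L_{\mathcal N}(S)$ is the largest value of a run labeled $S$, or $0$ if there is none.

Firing is *monotone*: if $t$ is enabled at $M$ and $M\subseteq M'$, then $t$ is enabled at $M'$ and $f(M,t)\subseteq f(M',t)$. As in [4], the nets we construct have no isolated nodes. Our statements about arbitrary nets do not need this assumption.

*Definition 2:* An FACW, or *automaton*, is a tuple $\mathcal A=(Q,\widetilde\Sigma,\delta,q_0,F)$. Here $Q$ is a finite set of states, $q_0\in Q$, and $F$ and all $\delta(q,a)$ are fuzzy subsets of $Q$. Put $\delta(q,\epsilon)=1/q$ and
$$\delta(q,Sa)(q')=\bigvee_{q''\in Q}\big[\delta(q,S)(q'')\wedge\delta(q'',a)(q')\big].$$
The language of $\mathcal A$ is given by $L_{\mathcal A}(S)=\mathrm{height}(\delta(q_0,S)\cap F)$.

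Two models are *equivalent* if they have the same language. A model is *crisp* if all the numbers defining it are $0$ or $1$.

*Definition 3:* Let $\tau(N,s)$ be the least $m$ such that every automaton with at most $N$ states over $s$ words has an equivalent net with at most $m$ transitions. Let $\sigma(m,s)$ be the least $N$ such that every net with at most $m$ transitions over $s$ words has an equivalent automaton with at most $N$ states.

### B. Degrees Produced by a Net

A net with $m$ transitions may have any number of places and truth values. Only boundedly many of them are needed to account for the values of its runs.

*Lemma 1:* Let $\mathcal N$ have $m\ge1$ transitions.

1) The values of its runs lie in a set $V$ with $|V|\le2(m+1)^22^m$.
2) There is a set $P^*\subseteq P$ with $|P^*|\le(m+1)2^m$ such that every run $t_1\cdots t_n$ of positive value has value $M^n(p)\wedge M_1(p)$ for some $p\in P^*$.

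*Proof:* See the Appendix. ∎

## III. FROM FUZZY AUTOMATA TO FUZZY PETRI NETS

Fix an automaton $\mathcal A$ with at most $N$ states, and integers $r,k\ge1$ with $\binom{2r}{r}^k\ge N$. Our net will read its input in blocks. During each block it guesses the state of $\mathcal A$ at the end of the block, encoded as $k$ subsets of $[2r]$, each of size $r$. We first build a crisp net that makes the guesses, and then add places that check them.

### A. Building the Control Net

The *control net* has two places $p_{\rm in}$ and $p_{\rm out}$. For each *parity* $0$ or $1$, it also has a separate copy of the places
$$x_0,\dots,x_k,\qquad y_0,\dots,y_r,\qquad v_1,\dots,v_{k+1},\qquad u_{j,i}\quad(j\in[k],\ i\in[2r]).$$
We put $x_{k+1}=x_0$. Initially only $p_{\rm in}$ is marked.

For each word $a$ and each parity, there is one transition labeled $a$ of each type below. Its places are those of its own parity unless stated otherwise.

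| Type | Inputs | Outputs |
|---|---|---|
| $\mathrm{tick}(\rho)$, $0\le\rho<r$ | $x_0,\ y_\rho$ | $x_1,\ y_{\rho+1}$; for $\rho=0$, also all $u_{j,i}$ |
| $\mathrm{tick}(r)$ | $x_0,\ y_r$ | $x_0,\ y_0$ of the other parity |
| $\mathrm{data}(j,i)$, $j\in[k]$, $i\in[2r]$ | $x_j$; $u_{j,i'}$ for $i'\ge i$ | $x_{j+1}$; $u_{j,i'}$ for $i'>i$ |
| $\mathrm{exit}(\rho)$, $0\le\rho\le r$ | $x_0,\ y_\rho$ | $v_1$ |
| $\mathrm{wait}(j)$, $j\in[k]$ | $v_j$ | $v_{j+1}$ |
| $\mathrm{stop}(j)$, $j\in[k+1]$ | $v_j$ | $p_{\rm out}$ |
| $\mathrm{stop}(0)$ | $x_0,\ y_0$ | $p_{\rm out}$ |

Each word also labels one *start* transition. It has parity $0$, input $p_{\rm in}$, and as outputs the places $x_0,y_0$ of parity $1$.

A *body with $\rho$ rounds*, where $0\le\rho\le r$, is the concatenation over $h=0,\dots,\rho-1$ of sequences
$$\mathrm{tick}(h)\ \mathrm{data}(1,i_{1,h})\cdots\mathrm{data}(k,i_{k,h}),$$
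where $i_{j,0}<i_{j,1}<\cdots<i_{j,\rho-1}$ for every $j$. A *segment* is a sequence of transitions of one parity, with arbitrary labels, of one of three kinds.

1) An *initial segment* is a single start transition.
2) A *block* is a body with $r$ rounds followed by $\mathrm{tick}(r)$.
3) An *ending* is either a single $\mathrm{stop}(0)$, or a body with $\rho$ rounds followed by $\mathrm{exit}(\rho)\,\mathrm{wait}(1)\cdots\mathrm{wait}(j-1)\,\mathrm{stop}(j)$ for some $j\in[k+1]$.

Blocks have length $\kappa=r(k+1)+1$, and there are endings of every length from $1$ to $\kappa$. A *complete sequence* is a concatenation $C_0C_1\cdots C_n$, $n\ge1$, in which $C_0$ is initial, $C_1,\dots,C_{n-1}$ are blocks, $C_n$ is an ending, and the parities alternate.

The runs of the control net that mark $p_{\rm out}$ are exactly the complete sequences. Indeed, a single *main token* travels through $p_{\rm in}$, the places $x_j$ and $v_j$, and $p_{\rm out}$, while the places $y_\rho$ count rounds. The places $u_{j,i}$ allow $\mathrm{data}(j,i)$ to fire exactly when no $\mathrm{data}(j,i')$ with $i'\ge i$ has fired in the current segment.

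The *code* of a block is the $k$-tuple of the sets $\{i_{j,0},\dots,i_{j,r-1}\}$. Fix a map from the codes onto $Q$, and let $q(C)$ be the state assigned to the code of the block $C$. The code of a block and its label can be chosen independently.

### B. Checking Consecutive Segments

A *window* is a sequence $W=CC'$, where $C$ is an initial segment or a block, and $C'$ is a block or an ending of the other parity. The transitions of a window are distinct. Those other than the first and the last are called *interior*.

Put $\theta_C=\delta(q_0,l(C))$ if $C$ is initial, and $\theta_C=1/q(C)$ if $C$ is a block. Put $\eta_{C'}=1/q(C')$ if $C'$ is a block, and $\eta_{C'}=F$ if $C'$ is an ending. The *weight* of the window is
$$g(CC')=\bigvee_{q,q'\in Q}\big[\theta_C(q)\wedge\delta(q,l(C'))(q')\wedge\eta_{C'}(q')\big].$$

We obtain a net $\mathcal N_{\mathcal A}$ from the control net in three steps.

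Step 1) For each window $W$, add a place $p_W$ with $M_0(p_W)=1$, and make it an input of the first and last transitions of $W$. For each transition $t$ of the control net, set
$$\beta(t,p_W)=\begin{cases}g(W),&\text{if $t$ is the first transition of }W,\\0,&\text{if $t$ is interior to }W,\\1,&\text{otherwise.}\end{cases}$$

Step 2) For each word $a$ with $L_{\mathcal A}(a)>0$, add a transition labeled $a$ from $p_{\rm in}$ to $p_{\rm out}$, with truth value $L_{\mathcal A}(a)$.

Step 3) Let $M_1(p_{\rm out})=1$ and $M_1(p_{\rm in})=F(q_0)$, and let $M_1$ vanish elsewhere. Give every transition the threshold $\alpha_0$, the least positive number among $1$ and the values of $\delta$ and $F$.

Informally, the first transition of $W$ lowers $p_W$ to at most $g(W)$. Any departure from $W$ refills the place. The lowered degree is therefore read only when the run follows $W$ to its end.

*Proposition 1:* The net $\mathcal N_{\mathcal A}$ is equivalent to $\mathcal A$, and each word labels at most $4(r+1)(k+1)+6$ of its transitions.

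*Proof:* See the Appendix. ∎

*Example 1:* Take $r=5$ and $k=3$. Since $\binom{10}{5}^3>10^7$, every automaton with ten million states has an equivalent net with at most $102$ transitions per word. The translation of [4] may use $10^{14}$ transitions per word, although it uses far fewer places.

### C. Optimality of the Construction

Let $s\ge2$ and $n=\lfloor(N-2)/4\rfloor\ge1$. Partition $\widetilde\Sigma$ into classes $A_1,A_2$, each of size at least $s/3$. For a matrix $\Gamma=(\gamma_{ij})\in[0,1]^{n\times n}$, define an automaton $\mathcal A_\Gamma$ with states $q_0$, $q_f$, and $\xi^e_i,\zeta^e_i$ for $e\in\{1,2\}$ and $i\in[n]$.

Every word in $A_e$ moves with degree $1$ along each edge of the paths
$$q_0\to\xi^e_1\to\cdots\to\xi^e_n,\qquad \zeta^e_n\to\cdots\to\zeta^e_1\to q_f.$$
Every word outside $A_e$ moves from $\xi^e_i$ to $\zeta^e_j$ with degree $\gamma_{ij}$. There are no other moves, and $F=1/q_f$. The automaton has at most $N$ states. Whenever $a$ and $b$ lie in different classes,
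$$L_{\mathcal A_\Gamma}(a^iba^j)=\gamma_{ij}\qquad(i,j\in[n]).\tag{1}$$

*Proposition 2:* If the $\gamma_{ij}$ are positive and distinct, then every net equivalent to $\mathcal A_\Gamma$ has at least $s(2\log N-3\log\log N-O(1))$ transitions.

*Proof:* See the Appendix. ∎

The two propositions give our first main result.

*Theorem 1:* There is an absolute constant $c$ such that, for all sufficiently large $N$ and all $s\ge2$,
$$2\log N-3\log\log N-c\ \le\ \frac{\tau(N,s)}{s}\ \le\ 2\log N+c\sqrt{\log N\log\log N}.$$
The upper bound is achieved by nets with a single threshold value and $N^{O(\log s)}$ places.

*Proof:* See the Appendix. ∎

Crisp FPNCWs are a type of Boolean net in the sense of [2]. Call a crisp net *contact-free* if, whenever a transition $t$ fires in a run, all places of $O(t)\setminus I(t)$ are empty. These are the ordinary safe Petri nets, accepting when some final place is marked. The next result shows that the constant $2$ does not come from the use of many degrees. It also shows that the merging of tokens is essential.

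*Theorem 2:* Let $s\ge2$ and let $N$ be sufficiently large.

1) Every crisp automaton with at most $N$ states has an equivalent crisp net satisfying the upper bound of Theorem 1.
2) For some such automaton, every equivalent net, crisp or not, has at least $s(2\log N-4\log\log N-O(1))$ transitions.
3) For some such automaton, every equivalent contact-free crisp net has $\Omega(sN^{2/3})$ transitions.

*Proof:* See the Appendix. ∎

## IV. FROM FUZZY PETRI NETS TO FUZZY AUTOMATA

### A. An Automaton of Demands

The automaton in [4, Prop. 2] remembers the whole marking. Ours guesses only what the rest of the run needs from the marking. This is the usual backward view of a monotone system [1]. The point here is that the number of possible demands depends only on $m$.

Let $\mathcal N$ have $m\ge1$ transitions, and take $V$ and $P^*$ from Lemma 1. Consider a run $t_1\cdots t_n$ of value $\lambda^*>0$, and choose $p^*\in P^*$ with $M^n(p^*)\wedge M_1(p^*)=\lambda^*$. Put $\Lambda=\alpha(T)\cup\{\lambda^*\}$. For $i\in[n]$, let $\nu_i$ be the largest element of $\Lambda$ not exceeding $\mu_i$, so that $\nu_i\ge\alpha(t_i)$. Append a fictitious step with $I(t_{n+1})=\{p^*\}$ and $\nu_{n+1}=\lambda^*$. For $0\le i<j\le n+1$, put
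$$Y_{ij}=\{t_h: i<h<j,\ \nu_h\ge\nu_j\}.$$

*Definition 4:* For $0\le i\le n$, the *demand* $D_i$ is the following marking. Given $p$, let $j$ be the least index greater than $i$ with $p\in I(t_j)$. If $j$ exists and $\beta(t,p)<\nu_j$ for all $t\in Y_{ij}$, put $D_i(p)=\nu_j$. Otherwise put $D_i(p)=0$.

Thus a token is demanded when the next transition to read its place needs it and no step in between supplies it.

The automaton $\mathcal A_{\mathcal N}$ has as states the marking $M_0$, which is initial, and all demands of all runs of positive value. Set $F(D)=\mathrm{height}(D\cap M_1)$. Set $\delta(D,a)(D')=1$ if some transition $t$ labeled $a$ is enabled at $D$ and $D'\subseteq f(D,t)$, and set $\delta(D,a)(D')=0$ otherwise.

*Proposition 3:* The automaton $\mathcal A_{\mathcal N}$ is equivalent to $\mathcal N$ and has at most
$$1+2^{\binom m2+3m+1}(m+1)^{2m+3}$$
states. If $\mathcal N$ has only $k$ distinct thresholds, then $\mathcal A_{\mathcal N}$ has $2^{O(km\log(m+1))}$ states.

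*Proof:* See the Appendix. ∎

### B. A Net That Stores Quadratically Many Bits

Let $n\ge2$ and $\lambda_j=j/n$. We construct a net in which $n$ main transitions store one bit for each pair in
$$E=\{(i,j):1\le i<j\le n\}.$$

Let $\mathcal B$ consist of the $2\lceil\log n\rceil$ subsets of $[n]$ obtained by prescribing one binary digit of $j-1$. These sets cover $[n]$, and those that omit a given $j$ cover exactly $[n]\setminus\{j\}$.

The places are $z$, $w_1,\dots,w_n$, and $p_{ij}$ for $(i,j)\in E$. All are initially empty. *Column $j$* is $\{p_{ij}:i<j\}$, and *row $i$* is $\{p_{ij}:j>i\}$. The transitions are listed below. Unspecified truth values are $1$.

| Transition | Inputs | Outputs | Threshold |
|---|---|---|---|
| $\mathrm{mask}(B)$, $B\in\mathcal B$ | none | $w_j$ for $j\in B$ | $\lambda_1$ |
| $\mathrm{set}$ | all $w_j$ | each $w_j$, with truth value $\lambda_j$ | $\lambda_1$ |
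| $\mathrm{load}$ | all $w_j$ | $z$ | $\lambda_1$ |
| $\mathrm{fill}(B)$, $B\in\mathcal B$ | $z$ | all columns $j\in B$ | $\lambda_1$ |
| $\mathrm{main}(j)$, $j\in[n]$ | $z$ and column $j$ | row $j$ | $\lambda_j$ |

Suppose that $z$ is empty. Fire all masks, then $\mathrm{set}$, then the masks with $j\notin B$, and then $\mathrm{load}$. This leaves degree $\lambda_j$ in $z$ and changes no column. To fire a fill or main transition *at level $j$* means to fire this sequence and then that transition, which empties $z$ again.

For $X,Y\subseteq E$, define two sequences, each made of *stages*. In stage $j$, every listed transition is fired at level $j$.

- The sequence $U_X$ consists of stages $j=n,\dots,1$. Stage $j$ fires all fills, then $\mathrm{main}(j)$, and then $\mathrm{main}(i)$ once for each $(i,j)\in X$.
- The sequence $U'_Y$ consists of stages $j=1,\dots,n$. Stage $j$ fires the fills with $j\notin B$, then $\mathrm{main}(i)$ once for each $(i,j)\in Y$, and then $\mathrm{main}(j)$.

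*Example 2:* Let $n=3$ and $X=\{(1,3)\}$. After $U_X$, the places $p_{12},p_{13},p_{23}$ have degrees $1/3,\,1,\,2/3$. All three are marked, but only $p_{13}$ reaches the threshold of the transition that reads it. In this way the marking records $X$.

*Lemma 2:* The sequence $U_XU'_Y$ is a run if and only if $X\cup Y=E$.

*Proof:* See the Appendix. ∎

It remains to label the net with two words $a,b$. It has $m_0=n+4\lceil\log n\rceil+2$ transitions, which we call *old*. Let $d=\lceil\log m_0\rceil$, and give them distinct addresses $\mathrm{ad}(t)\in\{a,b\}^d$. Add places $c_0,\dots,c_d$, with $c_{d+1}=c_0$, and places $o_{h,e}$ for $h\in[d]$ and $e\in\{a,b\}$. Then proceed as follows.

Step 1) Add a transition labeled $a$ from $c_0$ to $c_1$.

Step 2) For each $h$ and $e$, add a transition labeled $e$ with input $c_h$ and outputs $c_{h+1}$ and $o_{h,e}$.

Step 3) Label each old transition $t$ by $b$, and give it the extra inputs $o_{h,\mathrm{ad}(t)_h}$ for $h\in[d]$.

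All new thresholds and truth values are $1$, and $M_0=M_1=1/c_0$. The resulting net $\mathcal N_n$ has $n+O(\log n)$ transitions and $O(n^2)$ places.

*Proposition 4:* Every automaton equivalent to $\mathcal N_n$ has at least $2^{\binom n2}$ states.

*Proof:* See the Appendix. ∎

Given a large $m$, we can choose $n=m-O(\log m)$ so that $\mathcal N_n$ has at most $m$ transitions. Propositions 3 and 4 then yield our second main result.

*Theorem 3:* Uniformly in $s\ge2$,
$$\log\sigma(m,s)=\frac{m^2}{2}+O(m\log m).$$

Theorems 1 and 3 together give the two extremes of the relation between the models.

*Corollary 1:* Consider a fuzzy language over $s\ge2$ words whose smallest FACW has $N$ states. Let $m$ be the least number of transitions in an FPNCW accepting it. Then, as $N\to\infty$,
$$(1-o(1))\sqrt{2\log N}\ \le\ m\ \le\ (2+o(1))\,s\log N.$$
Each bound is asymptotically attained by a family of languages.

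## V. DISCUSSION

The translation of automata into nets in [4] can be improved from $N^2$ to $(2+o(1))\log N$ transitions per word, and for $s\ge2$ no further. Thresholds do not help in the worst case, since one threshold value already gives the optimum. They do help in the best case. By Proposition 3, nets with boundedly many distinct thresholds need $\Omega(\log N/\log\log N)$ transitions for every language whose smallest automaton has $N$ states. With unrestricted thresholds, about $\sqrt{2\log N}$ can suffice.

These results count transitions, or equivalently the rules in the rule base of [4]. They do not shorten the total description of an automaton, because $\mathcal N_{\mathcal A}$ keeps that information in its window places and its rules have many antecedents. They also concern only the language over the given words. We make no claim that equivalent nets remain equivalent after the extension to more words in [4, Sec. III].

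Two questions remain open. Proposition 1 holds for a single word as well, but our lower bounds use two, and we have not determined the optimal constants for $s=1$. The second-order term in Theorem 1 is also undetermined.

## APPENDIX

*Proof of Lemma 1:* Precede every run by a fictitious step $t_0=\bot$ with $I(\bot)=P$, $\mu_0=1$, and $\beta(\bot,p)=M_0(p)$. Put $T_\bot=T\cup\{\bot\}$. If $i_p$ is the last index $i\le n$ with $p\in I(t_i)$, then the firing rule gives
$$M^n(p)=\bigvee_{i_p\le h\le n}\big[\mu_h\wedge\beta(t_h,p)\big].\tag{2}$$

For $t\in T$, $t'\in T_\bot$, $X\subseteq T_\bot$, and $Z\subseteq T$, define two tables
$$G(t,t',X)=\bigwedge_{p\in I(t)\cap I(t')}\ \bigvee_{u\in X}\beta(u,p),\qquad H(t',Z)=\bigvee_{p\notin I(Z)}\big[\beta(t',p)\wedge M_1(p)\big],$$
where $I(Z)=\bigcup_{u\in Z}I(u)$. They have $(m+1)(2m+1)2^m$ entries in all. Let $V$ consist of these entries together with $0$ and $1$. Then $|V|\le2(m+1)^22^m$.

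The right side of (2) can only grow if $i_p$ is replaced by a smaller index. Hence $M^n(p)$ is the minimum of these expressions over all $i\le n$ with $p\in I(t_i)$. It follows that, for $\lambda\in(0,1]$,
$$\mu_{M^n,t}\ge\lambda\iff G\big(t,t_i,\{t_h:i\le h\le n,\ \mu_h\ge\lambda\}\big)\ge\lambda\ \text{ for all }0\le i\le n.\tag{3}$$
Moreover, $h\ge i_p$ holds exactly when $p\notin I(\{t_{h+1},\dots,t_n\})$. So (2) also gives
$$\mathrm{height}(M^n\cap M_1)=\bigvee_{0\le h\le n}\big[\mu_h\wedge H(t_h,\{t_{h+1},\dots,t_n\})\big].\tag{4}$$

Suppose that some $\mu_j=\lambda$ lies outside $V$. Choose $\lambda'>\lambda$ with $[\lambda,\lambda']\cap V=\emptyset$. By (3) and induction on $h$, the conditions $\mu_h\ge\lambda$ and $\mu_h\ge\lambda'$ are equivalent for every $h$. This is false for $h=j$. Thus all $\mu_j$ lie in $V$, and (4) proves 1).

For each pair $(t',Z)$ with $H(t',Z)>0$, choose a place attaining the maximum that defines $H(t',Z)$. Let $P^*$ be the set of chosen places. For a run of positive value, take $h$ attaining the maximum in (4), and let $p$ be the corresponding chosen place. By (2), $M^n(p)\wedge M_1(p)$ is at least the value of the run, and so equals it. This proves 2). ∎

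*Proof of Proposition 1:* The table in Section III-A has $2(r+1)(k+1)+2$ types. There are two parities, and each word labels at most two further transitions. This gives the count. For the equivalence we first prove two claims.

*Claim 1: If every transition of a segment $C$ occurs in a segment $C'$, then $C=C'$.*

Call the start, $\mathrm{tick}(r)$, and stop transitions *closing*. A segment has exactly one closing transition, its last. So $C$ and $C'$ end with the same transition. If this is a start transition or $\mathrm{stop}(0)$, we are done. If it is $\mathrm{tick}(r)$, both are blocks. Otherwise both are endings with exactly one exit transition, which must be the same.

In the last two cases $C$ and $C'$ have equal length. No type occurs twice in a segment, so they have the same set of transitions. This set determines the order, because for each $j$ the transitions $\mathrm{data}(j,i)$ occur in increasing order of $i$. This proves Claim 1.

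A *test* of a window $W$ is a sequence consisting of the first transition of $W$, then any number of interior transitions of $W$, and then the first or the last transition of $W$.

*Claim 2: If a test of $W$ occurs as a factor of a complete sequence $C_0\cdots C_n$, then this factor is $C_iC_{i+1}=W$ for some $i$.*

Write $W=CC'$. The first transition of $W$ is a start transition or $\mathrm{tick}(0)$. So the test begins at the beginning of a segment $C_i$ with the parity of $C$. That transition does not recur in $C_i$, and the last transition of $W$ has the other parity. Hence the test contains all of $C_i$ and continues into $C_{i+1}$. All transitions of $C_i$ lie in $W$ and have the parity of $C$, so $C_i=C$ by Claim 1.

The first transition of $W$ does not occur in $C_{i+1}$. The last transition of $W$ is closing, so it can occur there only at the end. Hence the test contains all of $C_{i+1}$, and Claim 1 gives $C_{i+1}=C'$. This segment ends with the last transition of $W$, so the test ends there too. This proves Claim 2.

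Steps 2) and 3) give $L_{\mathcal N_{\mathcal A}}(S)=L_{\mathcal A}(S)$ when $|S|\le1$. Let $|S|\ge2$. Then
$$L_{\mathcal A}(S)=\bigvee_{C_0\cdots C_n}\ \bigwedge_{i=1}^n g(C_{i-1}C_i),\tag{5}$$
where $C_0\cdots C_n$ ranges over the complete sequences labeled $S$. Indeed, such sequences exist, because there are endings of all lengths from $1$ to $\kappa$. Once the segment lengths are fixed, the states $q(C_1),\dots,q(C_{n-1})$ can be chosen freely. Maximizing over them is exactly the max–min composition that defines $L_{\mathcal A}(S)$.

A run of $\mathcal N_{\mathcal A}$ labeled $S$ with positive value must mark $p_{\rm out}$. It uses no transition from Step 2), since such a transition can only form a run by itself. It is therefore a complete sequence. Each of its transitions after the first reads the main token written by its predecessor. So the degrees $\mu_i$ do not increase, and the value of the run is their minimum, which is at least $\alpha_0$.

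Fix $\lambda\in[\alpha_0,1]$ and a complete sequence. Suppose that a proper prefix has been fired with all degrees at least $\lambda$. Every place that this prefix leaves marked in the control net then has degree at least $\lambda$. By Step 1), a place $p_W$ has degree below $\lambda$ exactly when $g(W)<\lambda$ and the prefix ends with the first transition of $W$ followed by zero or more interior transitions of $W$.

Consequently, the next transition has degree below $\lambda$ exactly when it completes a test of some $W$ with $g(W)<\lambda$. Otherwise it is enabled, as $\lambda\ge\alpha_0$. Every $C_{i-1}C_i$ is a test of itself, and by Claim 2 no other tests occur. So the complete sequence is a run of value at least $\lambda$ if and only if $g(C_{i-1}C_i)\ge\lambda$ for all $i$.

Neither $L_{\mathcal A}(S)$ nor $L_{\mathcal N_{\mathcal A}}(S)$ lies in $(0,\alpha_0)$. By (5), they are equal. ∎

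*Proof of Proposition 2:* Consider an equivalent net, and let $m_a$ be the number of its transitions labeled $a$. We may assume that $\sum_am_a\le2s\log N$. Each class then contains a word $b$ with $m_b\le6\log N$.

Fix any word $a$, and take such a $b$ in the other class. By (1), each $\gamma_{ij}$ is the value of a run labeled $a^iba^j$. This run belongs to one of $m_b$ subnets, obtained by keeping the transitions labeled $a$ and one transition labeled $b$. Applying Lemma 1 to these subnets gives
$$n^2\le6\log N\cdot2(m_a+2)^2\,2^{m_a+1}.$$
If $m_a\le2\log N$, this yields $m_a\ge2\log N-3\log\log N-O(1)$. The same bound is trivial otherwise. Summing over $a$ completes the proof. ∎

*Proof of Theorem 1:* The lower bound is Proposition 2. Since $\binom{2r}r\ge4^r/(2r+1)$, we may apply Proposition 1 with
$$r=\big\lceil\sqrt{\log N\log\log N}\,\big\rceil,\qquad k=\Big\lceil\frac{\log N}{2r-\log(2r+1)}\Big\rceil.$$
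Then
$$4(r+1)(k+1)+6=2\log N+O\Big(r+\frac{\log N\log r}{r}\Big),$$
which gives the upper bound. A window is determined by its set of types in each parity and by its label. There are $O(\log N)$ types, and the label has length $O(\log N)$. So there are $N^{O(\log s)}$ windows, and the same bound holds for the places. ∎

*Proof of Theorem 2:* If $\mathcal A$ is crisp, so is $\mathcal N_{\mathcal A}$, which proves 1). For the other parts we use $\mathcal A_\Gamma$, where $\Gamma$ is the indicator matrix of one of the $2^{n^2}$ relations $R\subseteq[n]^2$. Given words $a$ and $b$, say that a net *defines* the set of pairs $(i,j)\in[n]^2$ for which it accepts $a^iba^j$ with degree $1$.

For 2), consider a net with $m$ numbered transitions. For each of the $m+1$ levels $\alpha(t)$, $t\in T$, and $1$, record which entries of $G$ and $H$ reach that level. This takes at most $K(m)=2(m+1)^32^m$ bits. By induction along a sequence of transitions, (3) determines from this record which degrees reach which of these levels. Thus the record determines whether the sequence is a run and, by (4), whether its value is $1$.

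Hence the nets having at most $h$ transitions labeled $a$, one labeled $b$, and no others define at most $2^{K(h+1)+1}$ relations, the empty one among them. There are at most
$$2^{6(K(h+1)+1)\log N}$$
unions of at most $6\log N$ such relations. For $h=\lfloor2\log N-4\log\log N-c\rfloor$ with $c$ a large constant, this is less than $2^{n^2}$. Choose a relation $R$ that is not such a union.

Now take a net equivalent to $\mathcal A_\Gamma$. As in the proof of Proposition 2, we may assume that for each $a$ there is a word $b$ in the other class with $m_b\le6\log N$. The relation $R$ is the union of the relations defined by the $m_b$ subnets used there. Thus $m_a>h$ for every $a$, which proves 2).

For 3), consider a contact-free crisp net with $m$ transitions over $\{a,b\}$. If a run fires each $t$ exactly $\chi_t$ times, it reaches the marking
$$M(p)=M_0(p)+\sum_{t:\,p\in O(t)}\chi_t-\sum_{t:\,p\in I(t)}\chi_t.$$
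A transition $t$ is enabled exactly when $M(p)=1$ for all $p\in I(t)$. The run has value $0$ exactly when $M(p)=0$ for all $p$ with $M_1(p)=1$. These conditions are $m+1$ systems of linear equations in $\chi$, with coefficients and constant terms in $\{-1,0,1\}$. Their solution sets and the labeling determine the language.

By choosing a basis among the rows of its augmented matrix, we can replace each system by an equivalent one with at most $m+1$ equations. There are $3^{m+1}$ possible equations. So such nets with at most $m$ transitions accept only $2^{O(m^3)}$ languages.

For a small constant $c'>0$, some relation $R$ is therefore defined by no such net with at most $c'N^{2/3}$ transitions. Deleting transitions preserves contact-freeness. Hence every contact-free crisp net equivalent to $\mathcal A_\Gamma$ has $m_a+m_b>c'N^{2/3}$ for all $a\in A_1$ and $b\in A_2$. Summing over at least $s/3$ disjoint pairs proves 3). ∎

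*Proof of Proposition 3:* By monotonicity, every path of $\mathcal A_{\mathcal N}$ from $M_0$ to $D$ gives a run with the same label whose last marking contains $D$. Hence $L_{\mathcal A_{\mathcal N}}\subseteq L_{\mathcal N}$. For the converse, take a run of value $\lambda^*>0$ with demands $D_0,\dots,D_n$. We verify two facts.

(i) *For every $i$, we have $D_i\subseteq M^i$.* Let $D_i(p)=\nu_j>0$, with $j$ as in Definition 4. No step strictly between $i$ and $j$ has $p$ as an input, so
$$\nu_j\le M^{j-1}(p)=M^i(p)\vee\bigvee_{i<h<j}\big[\mu_h\wedge\beta(t_h,p)\big].$$
If $\mu_h\ge\nu_j$, then $\nu_h\ge\nu_j$ because $\nu_j\in\Lambda$. In that case $t_h\in Y_{ij}$, so $\beta(t_h,p)<\nu_j$. Every bracket is therefore below $\nu_j$, and $M^i(p)\ge\nu_j$.

(ii) *For $i\in[n]$, the transition $t_i$ is enabled at $D_{i-1}$, and $D_i\subseteq f(D_{i-1},t_i)$.* Since $Y_{i-1,i}=\emptyset$, the marking $D_{i-1}$ equals $\nu_i$ on $I(t_i)$. So $t_i$ has degree at least $\nu_i\ge\alpha(t_i)$ there.

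Let $D_i(p)=\nu_j>0$, again with $j$ as in Definition 4. If $\nu_i\wedge\beta(t_i,p)\ge\nu_j$, then firing $t_i$ supplies the required degree. Suppose instead that $\nu_i\wedge\beta(t_i,p)<\nu_j$. Then $p\notin I(t_i)$. For otherwise (i) would give $\mu_i\wedge\beta(t_i,p)=M^i(p)\ge\nu_j$, and hence $\nu_i\wedge\beta(t_i,p)\ge\nu_j$.

The set $Y_{i-1,j}$ can differ from $Y_{ij}$ only by the addition of $t_i$. This requires $\nu_i\ge\nu_j$, in which case $\beta(t_i,p)<\nu_j$. Thus $D_{i-1}(p)=\nu_j$, and firing $t_i$ does not lower it. This proves (ii).

By (i), (ii), and monotonicity, $M_0,D_1,\dots,D_n$ is a path of $\mathcal A_{\mathcal N}$ with the label of the run. Its last state contains $D_n$, and $D_n(p^*)=\lambda^*\le M_1(p^*)$. So the label is accepted with degree at least $\lambda^*$. This proves the equivalence.

To count demands, list the distinct transitions of $t_{i+1}\cdots t_n$ in order of first occurrence. This is a time-reversed form of the appearance records of Gurevich and Harrington [8]. The index $j$ in Definition 4 is always one of these first occurrences or $n+1$. Hence $D_i$ is determined by the following data:

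- the pair $(p^*,\lambda^*)$, with at most $2(m+1)^34^m$ choices;
- the list, with at most $(m+1)^m$ choices;
- the values $\nu_j\in\Lambda$ at the first occurrences, with at most $(m+1)^m$ choices;
- the sets $Y_{ij}$ at the first occurrences and at $j=n+1$.

At the $h$th first occurrence, $Y_{ij}$ is a subset of the first $h-1$ members of the list. The last item therefore has at most $2^{\binom m2+m}$ choices. Multiplying, and adding the state $M_0$, gives the first bound.

If there are $k$ distinct thresholds, then $|\Lambda|\le k+1$. For each $\lambda\in\Lambda$, the recorded sets $Y_{ij}$ with $\nu_j=\lambda$ form an increasing chain of at most $m+1$ sets. Such a chain is specified by saying when, if ever, each transition enters it. The last item then has at most $(m+2)^{m(k+1)}$ choices, which gives the second bound. ∎

*Proof of Lemma 2:* In either sequence, a stage $j'<j$ removes no token from column $j$ and writes only degrees below $\lambda_j$ into it. Such a stage does not change which places of column $j$ reach $\lambda_j$.

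In stage $j$ of $U_X$, the fills raise every column to at least $\lambda_j$. The main transitions of the stage read distinct columns and have thresholds at most $\lambda_j$. So all of them fire, with degree exactly $\lambda_j$. First $\mathrm{main}(j)$ empties column $j$, and then the others write $\lambda_j$ into those $p_{ij}$ with $(i,j)\in X$. Thus $U_X$ is a run.

Suppose that stage $j$ of $U'_Y$ is reached. Only stages with smaller indices have occurred since stage $j$ of $U_X$. So $p_{ij}$ has degree at least $\lambda_j$ exactly when $(i,j)\in X$. The fills of the present stage leave column $j$ unchanged and raise all other columns to at least $\lambda_j$. Hence each $\mathrm{main}(i)$ with $(i,j)\in Y$ fires with degree $\lambda_j$.

It follows that $\mathrm{main}(j)$ is enabled at the end of the stage exactly when $(i,j)\in X\cup Y$ for all $i<j$. All stages can therefore be completed if and only if $X\cup Y=E$. ∎

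*Proof of Proposition 4:* Encode an old transition $t$ by the string $\varphi(t)=a\,\mathrm{ad}(t)\,b$, and extend $\varphi$ to sequences. Suppose that, among the new places, only $c_0$ is marked, with degree $1$. We follow the net as it reads $\varphi(t)$.

The first word moves the token to $c_1$. During the next $d$ steps no old transition is enabled, because $o_{d,a}$ and $o_{d,b}$ are empty. These steps must therefore write $\mathrm{ad}(t)$ and return the token to $c_0$. The only transition that can now read $b$ is $t$. Its extra inputs have degree $1$, so it is enabled and acts exactly as in the old net, and it empties them.

By induction, $\mathcal N_n$ accepts $\varphi(U)$ with degree $1$ if $U$ is a run of the old net, and with degree $0$ otherwise.

We finish with the fooling-set argument [3]. Let $\mathcal A$ be equivalent to $\mathcal N_n$. By Lemma 2, for each $X\subseteq E$ it accepts $\varphi(U_X)\varphi(U'_{E\setminus X})$ along a path all of whose degrees, including the final one, are $1$. Let $q_X$ be the state of this path after $\varphi(U_X)$.

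If $q_X=q_{X'}$, then $\varphi(U_X)\varphi(U'_{E\setminus X'})$ is also accepted with degree $1$. Lemma 2 gives $X'\subseteq X$, and by symmetry $X=X'$. The $2^{|E|}=2^{\binom n2}$ states $q_X$ are therefore distinct. ∎
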